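\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\newcommand{\mX}{\mathcal{X}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\Gmon}{\mathcal{G}_{\mathrm{mon}}}
\newcommand{\Gcvx}{\mathcal{G}_{\mathrm{cvx}}}
\newcommand{\Gccv}{\mathcal{G}_{\mathrm{ccv}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\tS}{\tilde{\mathcal{S}}}
\newcommand{\ts}{\tilde{s}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Approximation Guarantees for Scenario Reduction\\ in Distributionally Robust Optimization}
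\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scenario reduction replaces a distributionally robust optimization (DRO) problem by one with $K$ representative scenarios.
For monotone, positively homogeneous objectives and arbitrary ambiguity sets, Aigner, Denzler, Liers, Pokutta and Sharma proved a multiplicative guarantee for this step.
On the scenario set $[1,\kappa]^m$, their guarantee is at least $\kappa$ unless $K\ge 2^m$.
We construct, for any given representatives, a reduced problem whose guarantee is best possible and never exceeds theirs.
We then determine how the optimal guarantee depends on $m$, $K$ and $\kappa$.
In general it is $\kappa^{\Theta(K^{-1/(m-1)})}$.
If the objective is convex in the scenario, the dependence on $\kappa$ can be removed: for every ambiguity set on $\R^m_+$ with bounded first moments, $m+1$ explicit scenarios give a $\sqrt m$-approximation, and $(O(1/\varepsilon))^{m-1}$ scenarios give a $(1+\varepsilon)$-approximation.
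For this class we find the optimal worst-case relative error, up to absolute constants, for all $m\ge2$, all $K>m$ and all $\kappa$.
In particular, the exponent of $1/\varepsilon$ for DRO is twice the exponent for classical robust optimization.
\end{abstract}

\section{Introduction}

Models of optimization under uncertainty usually contain one copy of the cost function for each scenario.
This is true of \emph{stochastic optimization}, which averages over a known distribution, and of \emph{robust optimization}, which guards against the worst scenario.
It is also true of \emph{distributionally robust optimization} (DRO), which contains both and guards against the worst distribution in an ambiguity set.
When each copy is a second-stage problem, the number of scenarios limits what can be solved.
One would therefore like to know how much solution quality must be given up when only $K$ scenarios are kept.

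Aigner, Denzler, Liers, Pokutta and Sharma~\cite{ADLPS} gave an upper bound on this loss that holds for every ambiguity set.
Their representatives are chosen without knowledge of the objective or the feasible set.
We work in the same model, improve their bound, and prove matching lower bounds.

\paragraph*{Problem setting}
Let $m\ge2$, let $\mS\subseteq\R^m_+$ be a Borel set of scenarios, and let $\mP$ be a nonempty set of probability distributions on $\mS$ with $\sup_{\prob\in\mP}\E_\prob\|s\|_1<\infty$.
For an arbitrary feasible set $\mX$, we study
\begin{equation}
\inf_{x\in\mX}\rho\big(f(x,\cdot)\big),\qquad\text{where}\quad \rho(g)=\sup_{\prob\in\mP}\E_{s\sim\prob}[g(s)].\tag{DRO}\label{DRO}
\end{equation}
A feasible point is a \emph{$t$-approximation} if its value is at most $t$ times the infimum.
We say that $\mS$ has \emph{spread at most $\kappa$} if there is a strictly positive vector $\underline s$ with $\underline s\le s\le\kappa\underline s$ for all $s\in\mS$.
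The value $\kappa=\infty$ means that $\mS$ is unrestricted.
Vector inequalities and roundings are componentwise, $\one$ is the all-ones vector, $y_+=\max\{y,0\}$, and logarithms are natural.
Throughout, we abbreviate
\[
d=m-1,\qquad \sigma=K^{-1/(m-1)}.
\]

\paragraph*{Motivation for a stronger guarantee}
The method of~\cite{ADLPS} partitions $\mS$ into clusters $\mS_1,\dots,\mS_K$ and moves the probability of $\mS_j$ to a representative $\ts_j$.
Suppose that $f$ is monotone and positively homogeneous in $s$, that all scenarios are strictly positive, and that
\begin{equation}\label{eq:ab}
s\le\alpha\ts_j\quad\text{and}\quad\ts_j\le\beta s\qquad\text{for all }j\text{ and all }s\in\mS_j.
\end{equation}
Their main result~\cite[Theorem~2.4]{ADLPS} states that every solution of the reduced problem is then an $\alpha\beta$-approximation.

Two points of one cluster satisfy $s\le\alpha\beta s'$.
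For $\mS=[1,\kappa]^m$, a comparison of volumes in logarithmic coordinates therefore gives $\alpha\beta\ge\kappa^{K^{-1/m}}$.
If $K<2^m$, two vertices of the box share a cluster, and $\alpha\beta\ge\kappa$.
No choice of clusters can avoid these bounds.
To do better, we change the way in which the ambiguity set is transferred to the representatives.

\subsection{Related Work}

For a single distribution, scenario reduction is commonly based on probability metrics~\cite{DGR}, and its worst-case limits in the Wasserstein distance are studied in~\cite{RSKW}.
For Wasserstein ambiguity sets, there are coreset constructions~\cite{HHLD} and clustering methods~\cite{WBVS}.
Multiplicative guarantees for robust optimization with discrete uncertainty appear in~\cite{GK,FGK}, and a recent problem-driven method is given in~\cite{Lin}.
To our knowledge, the bound of~\cite{ADLPS} is the best earlier guarantee for arbitrary ambiguity sets in the present model.

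The closest precursor of our construction with $m+1$ scenarios comes from adjustable robust optimization with covering constraints.
There, Bertsimas and Goyal~\cite{BG} proved an $O(\sqrt m)$ bound for affine policies.
Ben-Tal, El Housni and Goyal~\cite{BEG} obtained the same order with a dominating simplex spanned by the coordinate directions and one further point.
They also showed that polynomially many vertices do not improve the exponent.
Thom\"a, Walther and Schiffer~\cite{TWS} proved the bound $2\sqrt m+1$, also for several stages.
We borrow from~\cite{BEG} the idea of splitting a scenario into a base part and its excess.
Their threshold is fixed by the uncertainty set.
Ours varies with the scenario, which gives a pointwise inequality that can be integrated against every distribution.

For convex objectives, scenario reduction in robust optimization is closely related to approximating a convex body by a polytope.
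Bronshtein and Ivanov~\cite{BI} obtained the rate $K^{-2/(m-1)}$ in fixed dimension.
Barvinok~\cite{Bar} approximated symmetric bodies within a factor $O(\sqrt{m/k})$ using $8\binom{m+k}{k}$ vertices.
These results concern maxima over a set and do not cover expectations.
We show that a trade-off of Barvinok's form holds for all ambiguity sets, whereas the rate of Bronshtein and Ivanov does not.

Several of our tools are classical.
The comparison of functions that agree on all sample points comes from optimal recovery~\cite{MR}; see~\cite{HNW} for its use in integrating monotone and convex functions.
The scale-invariant distance in Theorem~\ref{thm:opt} is Hilbert's projective metric~\cite{Bir}.
Saving one dimension of a logarithmic grid is familiar from approximate Pareto sets~\cite{PY}.
Our normalization uses the Nash bargaining point~\cite{Nash}, and discretizing directions after a change of density is a standard device in the local theory of Banach spaces~\cite{PR}.

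\subsection{Contribution}

We prove the following results; Table~\ref{tab} compares them with~\cite{ADLPS}.
\begin{enumerate}
\item For every ambiguity set and all representatives, we construct an \emph{optimal reduced ambiguity set} (Theorem~\ref{thm:opt}). Its guarantee is at most $\alpha\beta$, and no deterministic method that evaluates the objective only at these representatives has a better one.
\item For monotone homogeneous objectives, the best worst-case guarantee with $K$ representatives lies between $\kappa^{\sigma/8}$ and $\kappa^{4\sigma}$ (Theorem~\ref{thm:mon}). The lower bound holds already for objectives that are concave in the scenario.
\item Our main result concerns objectives that are convex in the scenario (Theorem~\ref{thm:main}). For all $K>m$, the best worst-case guarantee is
\[
1+\Theta\left(K^{-\frac1{m-1}}\min\left\{\kappa-1,\ \sqrt{1+\frac{m}{\log K}\log\Big(1+\frac{m}{\log K}\Big)}\right\}\right),
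\]
with absolute constants. The upper bound allows zero entries and unbounded supports. For $K=m+1$, an explicit reduction gives the guarantee $\sqrt m$ (Theorem~\ref{thm:sqrt}).
\end{enumerate}
The lower bounds concern representatives that may depend on $\mP$ but not on the objective.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
& Guarantee for $K=m+1$ & Size $K$ for guarantee $1+\varepsilon$\\
\midrule
Bound $\alpha\beta$ of~\cite{ADLPS} & $\kappa$ & $(\Theta(\varepsilon^{-1}\log\kappa))^{m}$\\
This paper, monotone or concave & $\kappa^{\Theta(1)}$, at most $\kappa$ & $(\Theta(\varepsilon^{-1}\log\kappa))^{m-1}$\\
This paper, convex & $\Theta(\min\{\kappa,\sqrt m\})$ & $(\Theta(\varepsilon^{-1}))^{m-1}$\\
\bottomrule
\end{tabular}
\caption{Worst-case bounds for spread $\kappa\ge2$ and sufficiently small $\varepsilon$.}\label{tab}
\end{table}

\subsection{Outline}
Section~\ref{sec:red} introduces weighted reductions and finds the optimal one for fixed representatives.
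Section~\ref{sec:part} selects representatives for general objectives, and Section~\ref{sec:cvx} does so for convex objectives.
Section~\ref{sec:ext} carries the upper bounds over to higher degrees of homogeneity.

\section{Weighted Scenario Reduction with Optimal Guarantee}\label{sec:red}

We first fix the classes of objectives and the form of the reduced problem.

\subsection{Classes of Objectives}

Let $\Gmon$ be the set of Borel functions $g\colon\R^m_+\to\R$ that are monotone ($s\le s'$ implies $g(s)\le g(s')$) and positively homogeneous ($g(as)=ag(s)$ for $a>0$).
Such functions satisfy $0\le g(s)\le\|s\|_\infty\,g(\one)$, so $\rho(g)$ is finite.
Let $\Gcvx$ and $\Gccv$ consist of the convex and the concave members of $\Gmon$.
The letter $\mG$ stands for any of these three convex cones.

\begin{assumption}\label{ass}
The objective has the form $f(x,s)=c(x)+g_x(s)$, with $c(x)\ge0$ and $g_x\in\mG$ for every $x\in\mX$.
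\end{assumption}

Nothing is assumed about the dependence on $x$.
The bound $\alpha\beta$ in~\cite{ADLPS} is derived from monotonicity and the inequality $f(x,as)\le af(x,s)$ for all $a>0$.
Applying that inequality with $a$ and with $1/a$ gives equality, so this is the case $\mG=\Gmon$ and $c=0$.

\begin{example}
\begin{enumerate}[label=(\roman*)]
\item Linear costs with nonnegative coefficients belong to all three classes.
\item Monotone norms and maxima of nonnegative linear forms, such as makespan and congestion, belong to $\Gcvx$. So does the recourse function $\min\{a^\top y: B(x)y\ge s,\ y\ge0\}$ with uncertain demand, provided that $a\ge0$ and the program is always feasible.
\item The recourse function $\min_{y\in\mathcal Y(x)}y^\top s$ with uncertain prices belongs to $\Gccv$ if $\mathcal Y(x)\subseteq\R^m_+$ is nonempty and compact.
\end{enumerate}
\end{example}

\subsection{Reduced Ambiguity Set}

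A \emph{reduction} consists of representatives $\tS=\{\ts_1,\dots,\ts_K\}\subset\R^m_+\setminus\{0\}$ and a nonempty bounded set $\mQ\subset\R^K_+$ of weight vectors.
As in~\cite{ADLPS}, the representatives need not lie in $\mS$.
The reduced problem is
\begin{equation}
\inf_{x\in\mX}\ c(x)+\tilde\rho(g_x),\qquad\text{where}\quad\tilde\rho(g)=\sup_{q\in\mQ}\sum_{j=1}^Kq_j\,g(\ts_j).\tag{DROred}\label{red}
\end{equation}
Although the weights need not sum to one, this is again a DRO problem with objective $f$.
To see this, take $\Lambda>\sup_{q\in\mQ}\|q\|_1$, put probability $q_j/\Lambda$ on $\Lambda\ts_j$, and put the remaining probability on the origin.
Since $g_x(0)=0$, the origin requires no copy of $g_x$, and we do not count it.

A reduction has \emph{factor $t$ on $\mG$} if there are $a,b\ge1$ with $ab\le t$ such that
\[
\rho(g)\le a\,\tilde\rho(g)\quad\text{and}\quad\tilde\rho(g)\le b\,\rho(g)\qquad\text{for all }g\in\mG.
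\]
Every solution $\tilde x$ of~\eqref{red} is then a $t$-approximation of~\eqref{DRO}, because for all $x\in\mX$,
\[
c(\tilde x)+\rho(g_{\tilde x})\le a\big(c(\tilde x)+\tilde\rho(g_{\tilde x})\big)\le a\big(c(x)+\tilde\rho(g_x)\big)\le ab\big(c(x)+\rho(g_x)\big).
\]

Let $t_\mG(\mP,\tS)$ be the least $t\ge1$ such that, for all $g,h\in\mG$,
\begin{equation}\label{eq:tstar}
g\le h\text{ on }\tS\quad\Longrightarrow\quad\rho(g)\le t\,\rho(h).
\end{equation}
We set it to $\infty$ if there is no such $t$.
A reduction on $\tS$ with factor $t$ satisfies $t\ge t_\mG(\mP,\tS)$, since $g\le h$ on $\tS$ gives $\rho(g)\le a\tilde\rho(g)\le a\tilde\rho(h)\le ab\rho(h)$.
The next theorem shows that this value is attained and compares it with $\alpha\beta$.

\begin{theorem}\label{thm:opt}
Let $\mP$ and $\tS$ be given, and put $t^*=t_\mG(\mP,\tS)$.
\begin{enumerate}[label=(\roman*)]
\item If $t^*<\infty$, the reduction with weights
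\[
\mQ^*=\Big\{q\in\R^K_+:\ \sum_jq_jh(\ts_j)\le\rho(h)\ \text{ for all }h\in\mG\Big\}
\]
has factor $t^*$ on $\mG$.
\item Suppose that all vectors in $\mS$ and $\tS$ are strictly positive. Put $\alpha_j(s)=\max_is_i/\ts_{ji}$ and $\beta_j(s)=\max_i\ts_{ji}/s_i$. For every partition and all $\alpha,\beta$ satisfying~\eqref{eq:ab},
\[
t^*\ \le\ \sup_{s\in\mS}\min_j\alpha_j(s)\beta_j(s)\ \le\ \alpha\beta.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The set $\mQ^*$ contains $0$, and the choice $h=\|\cdot\|_1$ shows that it is bounded.
By definition, $\tilde\rho\le\rho$ on $\mG$.
For the other direction, define
\[
\varphi(y)=\inf\{\rho(h):h\in\mG,\ h(\ts_j)\ge y_j\text{ for all }j\},\qquad y\in\R^K.
\]
Large multiples of $\|\cdot\|_1$ are feasible, so $0\le\varphi<\infty$.
Since $\mG$ is a convex cone and $\rho$ is sublinear, $\varphi$ is sublinear.

Fix $g\in\mG$ and let $y_j=g(\ts_j)$.
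A subgradient $q$ of $\varphi$ at $y$ satisfies $q^\top y=\varphi(y)$ and $q^\top y'\le\varphi(y')$ for all $y'$.
Taking $y'=-e_j$, where $\varphi$ vanishes, gives $q_j\ge0$.
Taking $y'_j=h(\ts_j)$ for $h\in\mG$ then gives $q\in\mQ^*$.
Hence $\tilde\rho(g)\ge\varphi(y)\ge\rho(g)/t^*$, where the last step is~\eqref{eq:tstar}.

(ii) For $s\in\mS_j$ we have $\alpha_j(s)\le\alpha$ and $\beta_j(s)\le\beta$, which proves the second inequality.
Let $\chi$ denote the supremum, and let $j(s)$ be the first index minimizing $\alpha_j(s)\beta_j(s)$.
For $j=j(s)$ and $g\in\mG$,
\begin{equation}\label{eq:hilbert}
\frac{g(\ts_j)}{\beta_j(s)}\le g(s)\le\alpha_j(s)\,g(\ts_j)\le\chi\,\frac{g(\ts_j)}{\beta_j(s)}.
\end{equation}
Let $\mQ$ consist of the vectors with entries $q_j=\int_{\{j(s)=j\}}\beta_j(s)^{-1}\,\prob(\mathrm ds)$, for $\prob\in\mP$.
Integrating~\eqref{eq:hilbert} and taking suprema gives $\tilde\rho\le\rho\le\chi\tilde\rho$.
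Thus this reduction has factor $\chi$, and $t^*\le\chi$.
\end{proof}

\begin{remark}
We do not claim that $\mQ^*$ is easy to compute.
The upper bounds in Sections~\ref{sec:part} and~\ref{sec:cvx} use explicit weights instead.
In each of them, $\mQ$ is a linear image of $\mP$.
\end{remark}

\subsection{Sharpness of Theorem~\ref{thm:opt}}

The quantity $t_\mG(\mP,\tS)$ also limits methods that are not of the form~\eqref{red}.

\begin{proposition}\label{prop:sharp}
Let $1\le t<t_\mG(\mP,\tS)$.
Consider a deterministic rule that selects a decision using only $\mP$, $\mX$, $c$ and the values $g_x(\ts_j)$.
There is an instance satisfying Assumption~\ref{ass}, with two decisions and $c=0$, on which the rule does not return a $t$-approximation.
\end{proposition}

\begin{proof}
Choose $g,h\in\mG$ with $g\le h$ on $\tS$ and $\rho(g)>t\rho(h)$.
For $\Gmon$ and $\Gcvx$, replace $g$ by $\max\{g,h\}$.
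For $\Gccv$, replace $h$ by $\min\{g,h\}$.
The two functions now agree on $\tS$, and still $\rho(g)>t\rho(h)$.
The rule receives the same input for $(g_1,g_2)=(g,h)$ and for $(g_1,g_2)=(h,g)$.
On one of these instances it selects the decision with cost $g$.
\end{proof}

The best guarantee that $K$ representatives can offer for all ambiguity sets is therefore
\[
\tau_\mG(m,K,\kappa)=\sup_{\mS,\mP}\ \inf_{|\tS|\le K}\ t_\mG(\mP,\tS),
\]
where $\mS\subseteq\R^m_+$ ranges over the sets of spread at most $\kappa$.
We now estimate this function.
Rescaling the coordinate axes preserves the three classes.
Rescaling an individual representative does not change $t_\mG(\mP,\tS)$.

\section{Scenario Partitioning for General Objectives}\label{sec:part}

The logarithmic grid of~\cite[Section~3.2]{ADLPS} attains the guarantee $\kappa^{1/r}$ with $r^m$ cells.
With weights, all cells on a common diagonal can share one representative.
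For general objectives, this is essentially the only possible saving.

\begin{theorem}\label{thm:mon}
Let $m\ge2$, $K\ge1$ and $1\le\kappa<\infty$. Then
\[
\kappa^{\sigma/8}\le\tau_{\Gccv}(m,K,\kappa)\le\tau_{\Gmon}(m,K,\kappa)\le\kappa^{\min\{1,4\sigma\}}.
\]
Moreover, for every integer $r\ge1$, the factor $\kappa^{1/r}$ on $\Gmon$ is attained with at most $r^m-(r-1)^m$ representatives.
\end{theorem}

\begin{proof}
For an integer $r\ge1$, put $\theta=\kappa^{1/r}$ and write $\theta^z=(\theta^{z_1},\dots,\theta^{z_m})$.
We use $m\le2^d$ in both parts.

\emph{Upper bound.}
Rescale so that $\mS\subseteq[1,\kappa]^m$.
Each $s\in\mS$ satisfies $\theta^z\le s\le\theta\cdot\theta^z$ for some $z\in\{0,\dots,r-1\}^m$.
For the representative $\theta^z$, the product $\alpha_j(s)\beta_j(s)$ is at most $\theta$.
This product is unchanged when the representative is rescaled, so we may replace $z$ by $z-(\min_iz_i)\one$.
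The number of vectors $z$ with a zero entry is $r^m-(r-1)^m\le mr^d\le(2r)^d$, and Theorem~\ref{thm:opt} gives the factor $\theta$.
For $r=\max\{1,\lfloor K^{1/d}/2\rfloor\}$, there are at most $K$ representatives and $1/r\le\min\{1,4\sigma\}$.

\emph{Lower bound.}
Let $\kappa>1$ and $r=\lfloor8K^{1/d}\rfloor$.
Group the points of $\{0,\dots,r\}^m$ by their coordinate sum.
Let $Z$ be a largest group and $L$ its sum. Then
\[
|Z|\ge\frac{(r+1)^m}{mr+1}\ge\frac{(r+1)^d}{m}>4^dK.
\]
Let $\mS=\{\theta^z:z\in Z\}$, and let $\mP$ contain all distributions on $\mS$.

Consider any set of at most $K$ representatives.
Rescale each strictly positive one to the form $\theta^u$, with $u\in\R^m$ and $\sum_iu_i=L$.
Say that it \emph{covers} $z\in Z$ if $z_i<u_i+1$ for all $i$.
In that case, $\lceil u\rceil-z$ is a nonnegative integer vector with the fixed sum $\sum_i\lceil u_i\rceil-L\le d$.
One representative thus covers at most $\binom{2d}{d}\le4^d$ points, and some $z\in Z$ is not covered.
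For this $z$, define two members of $\Gccv$ by
\[
g(s)=\min_i\theta^{-z_i}s_i,\qquad h(s)=\min\Big\{g(s),\ \frac1{\theta m}\sum_i\theta^{-z_i}s_i\Big\}.
\]
Both vanish at a representative with a zero entry.
At a representative $\theta^u$ we have $g\le1/\theta$, since $z$ is not covered.
There, the second term in $h$ is at least $1/\theta$ by the inequality of arithmetic and geometric means.
Hence $g=h$ on $\tS$.

Finally, $g(\theta^z)=1$ and $h(\theta^z)=1/\theta$.
Every other $z'\in Z$ has an entry $z'_i\le z_i-1$, so $h(\theta^{z'})\le1/\theta$.
Therefore $\rho(g)/\rho(h)\ge\theta\ge\kappa^{\sigma/8}$.
\end{proof}

\section{Scenario Reduction for Convex Objectives}\label{sec:cvx}

By Theorem~\ref{thm:mon}, a guarantee that is independent of the spread needs a further hypothesis.
Convexity in the scenario is sufficient.
Members of $\Gcvx$ are subadditive, which allows us to distribute one scenario over several representatives.

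\begin{theorem}\label{thm:main}
Let $m\ge2$, $K\ge m+1$ and $1\le\kappa\le\infty$.
Put $\lambda=m/\log K$ and $\Phi=\sqrt{1+\lambda\log(1+\lambda)}$. Then
\[
2^{-27}\,\sigma\min\{\kappa-1,\Phi\}\ \le\ \tau_{\Gcvx}(m,K,\kappa)-1\ \le\ 300\,\sigma\min\{\kappa-1,\Phi\}.
\]
\end{theorem}

The constants are not optimized.
For $m+1\le K\le m^C$ with fixed $C$, the quantity $\Phi$ has order $\sqrt m$.
So polynomially many representatives improve on $m+1$ of them by at most a constant factor in the worst case.
We give the constructions first, then two lower bounds, and combine them in Section~\ref{sec:proof}.

\subsection{A Central Representative Scenario}

A coordinate that vanishes almost surely under every $\prob\in\mP$ can be deleted.
This only decreases the counts and sums in the constructions below, so we assume that there is no such coordinate.
Let $B$ be the closed convex hull of the mean vectors $\E_\prob[s]$, $\prob\in\mP$.
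It is compact and contains a strictly positive vector.

\begin{lemma}\label{lem:center}
Let $v$ maximize $\prod_ib_i$ over $b\in B$. Then $v$ is strictly positive, and
\[
\E_\prob\Big[\sum_is_i/v_i\Big]\le m\quad\text{for all }\prob\in\mP,\qquad g(v)\le\rho(g)\quad\text{for all }g\in\Gcvx.
\]
\end{lemma}

\begin{proof}
The maximal product is positive, hence so is every $v_i$.
For $b\in B$, the derivative of $\sum_i\log b_i$ at $v$ in the direction $b-v$ is nonpositive.
This reads $\sum_ib_i/v_i\le m$ and proves the first inequality.

Monotonicity and subadditivity give $|g(s)-g(s')|\le g(\one)\|s-s'\|_\infty$.
The set $\{b\ge0:g(b)\le\rho(g)\}$ is therefore closed and convex.
By Jensen's inequality it contains every mean vector, and so it contains $v$.
\end{proof}

After rescaling the axes so that $v=\one$, the lemma becomes
\begin{equation}\label{eq:norm}
\E_\prob\|s\|_1\le m\quad(\prob\in\mP),\qquad g(\one)\le\rho(g)\quad(g\in\Gcvx).
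\end{equation}
Since $g(s)\le\|s\|_1g(\one)$, the single representative $v$ already has factor $m$.
Adding the unit vectors reduces this to $\sqrt m$.

\begin{theorem}\label{thm:sqrt}
Let $w(s)=\frac1{2\sqrt m}\sum_is_i/v_i$.
On the $m+1$ representatives $v,e_1,\dots,e_m$, define
\[
\tilde\rho(g)=\sup_{\prob\in\mP}\Big\{\E_\prob[w(s)]\,g(v)+\sum_{i=1}^m\E_\prob\big[(s_i-w(s)v_i)_+\big]\,g(e_i)\Big\}.
\]
Then $\rho(g)\le\tilde\rho(g)\le\sqrt m\,\rho(g)$ for all $g\in\Gcvx$.
In particular, under Assumption~\ref{ass} with $\mG=\Gcvx$, every solution of~\eqref{red} is a $\sqrt m$-approximation of~\eqref{DRO}.
\end{theorem}

\begin{proof}
We may assume $v=\one$.
Fix $s\ne0$ and write $w=w(s)=\|s\|_1/(2\sqrt m)$.
We use three inequalities:
\[
s\le w\one+\sum_i(s_i-w)_+e_i,\qquad(s_i-w)_+\le\frac{s_i^2}{4w},\qquad s_i\,g(e_i)\le g(s).
\]
The second follows from $(s_i-2w)^2\ge0$, and the third from monotonicity.
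Together they give
\[
g(s)\ \le\ w\,g(\one)+\sum_i(s_i-w)_+\,g(e_i)\ \le\ w\,g(\one)+\frac{\|s\|_1}{4w}\,g(s)\ =\ \frac{\|s\|_1}{2\sqrt m}\,g(\one)+\frac{\sqrt m}{2}\,g(s).
\]
For $s=0$, the first, second and last expressions vanish.
By~\eqref{eq:norm}, the last expression has expectation at most $\sqrt m\,\rho(g)$ under every $\prob\in\mP$.
Taking expectations and then the supremum over $\mP$ completes the proof.
\end{proof}

\begin{remark}
If $\mS$ is finite and $\mP$ is convex and compact, $v$ is found by maximizing the concave function $\sum_i\log\E_\prob[s_i]$ over $\mP$.
No integer program is needed.
An inexact solution also suffices: for any strictly positive $v\in B$, the proof works with $\nu=\sup_{\prob\in\mP}\sum_i\E_\prob[s_i]/v_i$ in place of $m$ and gives the factor $\sqrt\nu$.
The reduced problem contains $m+1$ copies of $g_x$, although the description of $\mQ$ may still use $|\mS|$ variables.
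\end{remark}

\subsection{Larger Sets of Representatives}

With more representatives, we can round the direction of a scenario to an integer vector and treat several coordinates at once.

\begin{lemma}\label{lem:round}
For every ambiguity set, the following reductions exist on $\Gcvx$.
\begin{enumerate}[label=(\roman*)]
\item For each integer $1\le\ell\le m$, one with at most $(em/\ell)^{2\ell}$ representatives and factor $3\sqrt{m/\ell}$.
\item For each integer $n\ge1$, one with at most $(11n)^d$ representatives and factor $1+2/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume~\eqref{eq:norm}.
For an integer $k\ge1$ and $s\ne0$, put $w=\|s\|_1/k$ and $z=\lfloor s/w\rfloor$.
For $s=0$, put $w=0$; this scenario contributes no weight.
We have $\E_\prob[w]\le m/k$ and, for $s\ne0$,
\[
wz\le s\le w(z+\one),\qquad k-m<\|z\|_1\le k.
\]

(i) Take $k=\lceil\sqrt{m\ell}\rceil\le m$.
The vector $z$ has at most $k$ nonzero entries.
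Group them in the order of their indices to write $z=\sum_az^a$, with at most $\lceil k/\ell\rceil$ summands that each have between $1$ and $\ell$ nonzero entries.
Since $wz^a\le s$,
\begin{equation}\label{eq:split}
g(s)\ \le\ w\,g(\one)+\sum_aw\,g(z^a)\ \le\ w\,g(\one)+\lceil k/\ell\rceil\,g(s).
\end{equation}
As representatives, take $\one$ and all nonnegative integer vectors with between $1$ and $\ell$ nonzero entries and sum at most $m$.
A given support of size $j$ carries $\binom mj$ such vectors.
The number of representatives is thus at most
\[
\sum_{j=0}^\ell\binom mj^2\le\Big(\sum_{j=0}^\ell\binom mj\Big)^2\le(em/\ell)^{2\ell}.
\]
For $\prob\in\mP$, give each representative the expectation of its coefficient in the middle of~\eqref{eq:split} as its weight.
Then $\rho\le\tilde\rho\le(m/k+\lceil k/\ell\rceil)\rho$.
Since $\lceil k/\ell\rceil=\lceil\sqrt{m/\ell}\rceil$, the factor is at most $2\sqrt{m/\ell}+1\le3\sqrt{m/\ell}$.

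(ii) Take $k=nd$, and use the possible vectors $z+\one$ as representatives. Now
\[
g(s)\le w\,g(z+\one)\le g(s)+w\,g(\one).
\]
Defining the weights in the same way gives the factor $1+m/k\le1+2/n$.
There are at most $m$ possible values of $\|z\|_1$.
Hence the number of representatives is at most $m\binom{k+d}{d}\le2^d(e(n+1))^d\le(11n)^d$.
\end{proof}

\subsection{Sharpness for Large Approximation Factors}

When the factor is large, a single product distribution is already a worst case.
The two objectives in the proof are dual to each other.

\begin{lemma}\label{lem:coarse}
Let $e\le R\le m$ and $\log K\le6(m/R^2)\log R$.
There is a distribution $\prob$, whose support has spread at most $R+1$, such that $t_{\Gcvx}(\{\prob\},\tS)\ge R/200$ whenever $|\tS|\le K$.
\end{lemma}

\begin{proof}
Put $p=1/R$ and $\ell=mp^2$; here $\ell$ need not be an integer.
Let $\prob$ be the law of $s=\xi+p\one$, where the $\xi_i$ are independent Bernoulli variables with mean $p$.
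Its support $\mS=\{p,1+p\}^m$ has spread $R+1$.
Rescale the representatives so that $\|\ts_j\|_2=1$, and define
\[
h(s)=\max_j\ts_j^\top s,\qquad g(s)=\max_{z\in\mS}\frac{z^\top s}{h(z)}.
\]
Since $h>0$ on $\mS$, both functions are well defined and lie in $\Gcvx$.
They satisfy $g(\ts_j)\le1\le h(\ts_j)$ for all $j$.

\emph{Upper bound on $\E h$.}
Fix $j$, write $u=\ts_j$, and let $J=\{i:u_i\le\ell^{-1/2}\}$.
The entries outside $J$ sum to at most $\sqrt\ell\,\|u\|_2^2=\sqrt\ell$.
Also $p\|u\|_1\le p\sqrt m=\sqrt\ell$. Therefore
\[
u^\top s\le3\sqrt\ell+Y_j,\qquad\text{where}\quad Y_j=\sum_{i\in J}u_i(\xi_i-p).
\]
Let $\theta=\sqrt\ell\log R$, so that $0\le\theta u_i\le\log R$ for $i\in J$.
Because $(e^y-1-y)/y^2$ increases for $y>0$,
\[
\log\E e^{\theta Y_j}\le p\sum_{i\in J}\big(e^{\theta u_i}-1-\theta u_i\big)\le pR\sum_{i\in J}\Big(\frac{\theta u_i}{\log R}\Big)^2\le\ell.
\]
Jensen's inequality gives
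\[
\E\max_jY_j\le\frac1\theta\log\sum_j\E e^{\theta Y_j}\le\frac{\log K+\ell}{\theta}\le7\sqrt\ell.
\]
Hence $\E h\le10\sqrt\ell$.

\emph{Lower bound on $\E g$.}
For $s\in\mS$ we have $g(s)h(s)\ge\|s\|_2^2\ge N$, where $N=\sum_i\xi_i$.
Since $\E N=mp\ge1$, we have $\E N^2\le2(mp)^2$.
The Cauchy--Schwarz and H\"older inequalities now give
\[
\E g\cdot\E h\ge\big(\E\sqrt N\big)^2\ge\frac{(\E N)^3}{\E N^2}\ge\frac{mp}2.
\]
It follows that $\E g/\E h\ge mp/(200\ell)=R/200$.
\end{proof}

\subsection{Sharpness for Approximation Factors Close to One}

For robust optimization, the error of order $\sigma$ in Lemma~\ref{lem:round}(ii) can be improved.
By~\cite{BI}, a compact convex subset of the unit ball of $\R^m$ is within Hausdorff distance $O_m(\sigma^2)$ of the convex hull of $K$ of its points.
Suppose that $\mP$ contains all distributions on a compact set $\mS$, and normalize as in~\eqref{eq:norm}.
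Then $\|s\|_1\le m$ on $\mS$, and each $g\in\Gcvx$ is $\rho(g)$-Lipschitz in the maximum norm.
Maximizing $g$ over $K$ such points of the convex hull of $\mS$ therefore gives the factor $1+O_m(\sigma^2)$ as $K\to\infty$.

We show that this improvement is impossible for general ambiguity sets.
Each distribution in our example puts half of its mass on a point $u$.
The other half encodes the binary digits of $u$ in a form that a convex function can reward.
An objective can then force the worst-case distribution to have an atom far from all representatives.
The next lemma provides the encoding in one dimension.

\begin{lemma}\label{lem:code}
Let $\pi_j=\frac14(\frac45)^j$ for $j\ge1$, so that $\sum_j\pi_j=1$.
For $u\in[0,1)$, there are distributions $Q_u$ on $[1,2]$, all with the same mean, and points $x_j(u)\in[1,2]$ such that the functions $a_u(y)=\sum_j\pi_j(y-x_j(u))_+$ satisfy
\[
\int a_u\,\mathrm dQ_u-\int a_u\,\mathrm dQ_{u'}\ge2^{-10}|u-u'|\qquad\text{for all }u,u'\in[0,1).
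\]
\end{lemma}

\begin{proof}
For $j\ge1$ and $b\in\{0,1\}$, choose closed intervals $I_{j,b}\subseteq[1,2]$ of length $\pi_j/2$ with pairwise disjoint interiors.
Let $x_{j,b}$ be the midpoint of $I_{j,b}$.
Let $\Delta_{j,b}$ be the signed measure with mass $1/2$ at each endpoint of $I_{j,b}$ and mass $-1$ at $x_{j,b}$.
Let $Q$ be the distribution with mass $\pi_j/2$ at each $x_{j,b}$.
Fix a binary expansion $u=\sum_jb_j(u)2^{-j}$ for every $u$, and set
\[
x_j(u)=x_{j,b_j(u)},\qquad Q_u=Q+\sum_j\frac{\pi_j}2\,\Delta_{j,b_j(u)}.
\]
Each $Q_u$ is a probability distribution.
The measure $\Delta_{j,b}$ annihilates every function that is affine on $I_{j,b}$, so all $Q_u$ have the mean of $Q$.
For the same reason, the integral of $(y-x_{j,b})_+$ against $\Delta_{j',b'}$ vanishes unless $(j',b')=(j,b)$.
In that case it equals $\pi_j/8$. Thus
\[
\int a_u\,\mathrm dQ_{u'}=\int a_u\,\mathrm dQ+\frac1{16}\sum_{j:\,b_j(u)=b_j(u')}\pi_j^3.
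\]
Since $(4/5)^3\ge1/2$, we have $\pi_j^3\ge2^{-6-j}$.
The difference in the statement is therefore at least
\[
2^{-10}\sum_{j:\,b_j(u)\ne b_j(u')}2^{-j}\ \ge\ 2^{-10}|u-u'|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fine}
For every $m\ge2$ and $\kappa>1$, there is an ambiguity set $\mP$ on a scenario set of spread at most $\min\{\kappa,2\}$ such that, for all $K\ge1$ and all $\tS$ with $|\tS|\le K$,
\[
t_{\Gcvx}(\mP,\tS)\ge1+2^{-18}\,\sigma\min\{\kappa-1,1\}.
\]
\end{lemma}

\begin{proof}
Put $\delta=\frac12\min\{\kappa-1,1\}$ and $\eta=2^{-11}$.
Number the coordinates $0,\dots,d$.
For $y\in\R^d$, write
\[
\|y\|=\frac1d\sum_{i=1}^d|y_i|,\qquad s(y)=(1,\,1+\delta y_1,\dots,1+\delta y_d).
\]
The set $\mS=\{s(y):y\in[0,2]^d\}$ has spread $1+2\delta=\min\{\kappa,2\}$.
For $u\in[0,1)^d$, let $\prob_u$ be the law of $s(y)$, where $y=u$ with probability $1/2$, and otherwise $y$ is drawn from $Q_{u_1}\otimes\dots\otimes Q_{u_d}$.
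Let $\mP=\{\prob_u:u\in[0,1)^d\}$.

\emph{A point far from the representatives.}
Each representative with positive zeroth coordinate is a positive multiple of $s(y^j)$ for some $y^j\in\R^d$.
Put $r=\sigma/6$.
A ball of radius $r$ in the norm $\|\cdot\|$ has volume $(2rd)^d/d!\le(2er)^d<1/K$.
So we can fix $u\in[0,1)^d$ with $\|y^j-u\|\ge r$ for all these $j$.

\emph{Two objectives.} Define the convex, positively homogeneous functions
\begin{align*}
L(s)&=3s_0+\frac\eta d\sum_{i=1}^ds_i,\\
A(s)&=\frac1d\sum_{i=1}^d\sum_{j\ge1}\pi_j\big(s_i-(1+\delta x_j(u_i))s_0\big)_+,\\
D(s)&=\frac1d\sum_{i=1}^d\big|s_i-(1+\delta u_i)s_0\big|,
\end{align*}
and put
\[
h=L+A+\eta D,\qquad g=L+A+\eta\max\{D,\ \delta rs_0\}.
\]
As $s_i$ increases for some $i\ge1$, the term $A$ does not decrease, and the last term of $h$ or $g$ decreases at rate at most $\eta/d$.
As $s_0$ increases, these two terms together decrease at rate at most $2+2\eta$.
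In both cases $L$ compensates, so $g,h\in\Gcvx$.
The two functions agree where $s_0=0$.
They also agree at every $s(y^j)$, because $D(s(y^j))=\delta\|y^j-u\|\ge\delta r$.
Hence $g=h$ on $\tS$.

\emph{The worst-case distribution for $h$ is $\prob_u$.}
For $y\in[0,2]^d$,
\[
h(s(y))=3+\eta+\frac\delta d\sum_{i=1}^d\Big[a_{u_i}(y_i)+\eta\big(y_i+|y_i-u_i|\big)\Big]\in[3,4].
\]
We compare $\prob_{u'}$ with $\prob_u$, one half at a time.
The functions $a_{u_i}$ vanish on $[0,1]$, so
\[
h(s(u'))-h(s(u))\le2\eta\delta\|u'-u\|.
\]
On $[1,2]$, the function $y_i+|y_i-u_i|$ is affine, so its integral against $Q_{u'_i}$ does not depend on $u'$.
By Lemma~\ref{lem:code}, replacing $\bigotimes_iQ_{u_i}$ by $\bigotimes_iQ_{u'_i}$ therefore lowers the expectation of $h(s(y))$ by at least $2^{-10}\delta\|u'-u\|=2\eta\delta\|u'-u\|$.
Averaging the two halves gives $\E_{\prob_{u'}}h\le\E_{\prob_u}h$.
Thus $\rho(h)=\E_{\prob_u}h\in[3,4]$.

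\emph{Conclusion.}
We have $g\ge h$ everywhere, and $g-h=\eta\delta r$ at $s(u)$.
Hence $\rho(g)\ge\E_{\prob_u}g\ge\rho(h)+\eta\delta r/2$, and
\[
\frac{\rho(g)}{\rho(h)}\ge1+\frac{\eta\delta r}8=1+\frac{\sigma\min\{\kappa-1,1\}}{96\cdot2^{11}}\ge1+2^{-18}\sigma\min\{\kappa-1,1\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first relate $\Phi$ to $K$.
Let $\psi(y)=\log(ey)/y$, which decreases on $[1,\infty)$.
From $\lambda/(1+\lambda)\le\log(1+\lambda)\le\lambda$ we get $\max\{1,\lambda\}\le\Phi^2\le(1+\lambda)^2$.
Consequently,
\[
\log(1+\lambda)\le\log(e\Phi^2)\le1+2\log(1+\lambda).
\]
Multiplying by $\lambda/\Phi^2$ gives
\begin{equation}\label{eq:Phi}
1-\Phi^{-2}\ \le\ \frac{m\,\psi(\Phi^2)}{\log K}\ \le\ 3.
\end{equation}
Moreover, $K\ge m+1$ implies $\lambda\le m/\log(m+1)\le m$, and so $\Phi^2\le m+1$.

\emph{Upper bound.}
For finite $\kappa$, Theorem~\ref{thm:mon} and Bernoulli's inequality give
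\[
\tau_{\Gcvx}-1\le\kappa^{\min\{1,4\sigma\}}-1\le4\sigma(\kappa-1).
\]
It remains to prove $\tau_{\Gcvx}-1\le300\,\sigma\Phi$ for arbitrary spread.

If $K\ge11^d$, apply Lemma~\ref{lem:round}(ii) with $n=\lfloor K^{1/d}/11\rfloor\ge1/(22\sigma)$.
The factor is at most $1+44\sigma$, which suffices since $\Phi\ge1$.

If $K<11^d$, then $\sigma>1/11$, and it is enough to attain the factor $26\Phi$.
Let $\ell=\lfloor m/(36\Phi^2)\rfloor$.
If $\ell=0$, Theorem~\ref{thm:sqrt} gives the factor $\sqrt m<6\Phi$.
Otherwise $\ell\ge m/(72\Phi^2)$, and Lemma~\ref{lem:round}(i) gives a factor of at most $3\sqrt{72}\,\Phi\le26\Phi$.
It uses at most $K$ representatives, because by~\eqref{eq:Phi},
\[
2\ell\log\frac{em}\ell=2m\,\psi(m/\ell)\le2m\,\psi(36\Phi^2)\le\frac{1+\log36}{18}\,m\,\psi(\Phi^2)\le\log K.
\]

\emph{Lower bound.}
The case $\kappa=1$ is trivial.
Otherwise, put $R=\min\{\kappa-1,\Phi\}$.
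If $R<400$, then $\min\{\kappa-1,1\}\ge R/400$, and Lemma~\ref{lem:fine} gives $\tau_{\Gcvx}-1\ge2^{-27}\sigma R$.

If $R\ge400$, then $R\le\sqrt{m+1}\le m$, and~\eqref{eq:Phi} gives
\[
\log K\le2m\,\psi(\Phi^2)\le2m\,\psi(R^2)\le6\,\frac m{R^2}\log R.
\]
Lemma~\ref{lem:coarse} applies, with spread $R+1\le\kappa$.
It yields $\tau_{\Gcvx}-1\ge R/200-1\ge R/400\ge2^{-27}\sigma R$.\qed

\section{Extension to Higher Degrees of Homogeneity}\label{sec:ext}

For objectives of degree $\gamma>1$, the guarantee in~\cite{ADLPS} becomes $(\alpha\beta)^\gamma$.
Our upper bounds change in the same way.
Write $\mG^\gamma=\{g^\gamma:g\in\mG\}$, and assume $\sup_{\prob\in\mP}\E_\prob\|s\|_1^\gamma<\infty$.
Then $\Gmon^\gamma$ consists of the monotone functions that are homogeneous of degree $\gamma$.
Its convex members form $\Gcvx^\gamma$, because a nonnegative function of degree one with convex sublevel sets is convex.
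In particular, both classes are convex cones.

\begin{theorem}
Let $\gamma>1$.
If $\mS$ has spread at most $\kappa<\infty$, then $K$ representatives suffice for the factor $\kappa^{\gamma\min\{1,4\sigma\}}$ on $\Gmon^\gamma$.
For arbitrary spread, the numbers of representatives in Theorem~\ref{thm:sqrt} and Lemma~\ref{lem:round} suffice on $\Gcvx^\gamma$ for the $\gamma$-th powers of the factors stated there.
\end{theorem}

\begin{proof}
For the first claim, use the representatives from Theorem~\ref{thm:mon} and raise~\eqref{eq:hilbert} to the power $\gamma$ before integrating.

For the second claim, let $\mP_\gamma$ consist of the laws of $\phi(s)s$, where $s\sim\prob$ for some $\prob\in\mP$ and $\phi\ge0$ is a Borel function with $\E_\prob\,\phi^{\gamma/(\gamma-1)}\le1$.
By H\"older's inequality, $\mP_\gamma$ has bounded first moments.
By homogeneity and the duality of Lebesgue spaces, the worst-case expectation of $g\in\Gcvx$ over $\mP_\gamma$ equals $\rho(g^\gamma)^{1/\gamma}$.
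Hence, for every $\tS$,
\[
t_{\Gcvx^\gamma}(\mP,\tS)=t_{\Gcvx}(\mP_\gamma,\tS)^\gamma.
\]
Choose $\tS$ by applying Theorem~\ref{thm:sqrt} or Lemma~\ref{lem:round} to $\mP_\gamma$.
The proof of Theorem~\ref{thm:opt}(i) holds for the convex cone $\Gcvx^\gamma$, with $\|\cdot\|_1^\gamma$ in place of $\|\cdot\|_1$, and supplies the weights.
\end{proof}

\section{Conclusion}

We replaced the guarantee $\alpha\beta$ by the best one that given representatives permit, and we determined its worst-case dependence on the number of representatives.
The answer depends on the curvature of the objective in the scenario.
For concave objectives, the spread of the scenario set cannot be removed from the guarantee.
For convex objectives, it can: $m+1$ scenarios give the factor $\sqrt m$, and $(\Theta(1/\varepsilon))^{m-1}$ scenarios are necessary and sufficient for the factor $1+\varepsilon$ when $\varepsilon$ is small.

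One range remains open for convex objectives.
For $K\le m$, our results place $\tau_{\Gcvx}-1$ between $\Omega(\min\{\kappa-1,\sqrt m\})$ and $\min\{\kappa,m\}-1$.
These bounds match only when $\kappa=O(\sqrt m)$.
It would also be useful to find the corresponding trade-off for matrix-valued scenarios, and to test the weighted reductions numerically.

\end{document}
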